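# Solving Two-Action Graphical Games Without Reading Them: Query Bounds for Exact Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A player's payoff table in a graphical game is exponential in its degree, yet games on stars can be solved exactly after reading only a few entries. We ask which graphs allow this, for 2-action games on a known graph. The answer is governed by the *mixing degree* $k$: the largest number of neighbors of one node that can be assigned distinct neighbors of their own. On every $n$-node graph of maximum degree $d\ge1$, the worst-case number of entries needed to find an exact mixed-strategy Nash equilibrium (MSNE) deterministically lies between $2^{k+1}$ and $4n(11d)^k$. Over all graphs of mixing degree at most $k$, the worst case is $\Theta(n)$ for $k\le2$ and $\Theta(n^k)$ for each fixed $k\ge3$. A hereditary graph class admits polynomially many queries exactly when it excludes some clique, biclique, spider, and friendship graph. When a fixed number $h\ge2$ of hubs meets every edge, the worst case is $\Theta(n^{h-1})$. The lower bounds extend to randomized algorithms up to constant factors, and the upper bounds need no genericity. These bounds count queries only. For stars and caterpillars, we also obtain running times polynomial in the number of players and the bit length of a payoff.

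## 1 INTRODUCTION

Graphical games [Kearns et al., 2001] describe strategic interaction by a network and one payoff table per node. The description is compact when degrees are small, but a single hub makes it exponentially long. An algorithm that is polynomial in the input size may then be useless, especially if each payoff must be obtained by simulation or experiment.

Lucca et al. [2026] observed that stars escape this difficulty. When the spokes have distinct indifference points, they find an exact MSNE in time logarithmic in the input size. When $m$ spokes share an indifference point, their running time is exponential in $m$, and they single out this effect of symmetry for further study. Their result raises a general question: *on which graphs can a game be solved exactly without reading it, and how much must be read?*

Payoff queries have been studied mainly at two extremes. Fearnley et al. [2015] learn bounded-degree graphical games in full with polynomially many queries. For unrestricted $n$-player games, exponentially many queries are needed [Babichenko, 2016, Hart and Nisan, 2018]. To our knowledge, the dependence on the graph has not been determined.

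We show that symmetry is no obstacle to finding one MSNE. What matters is how many neighbors of a player can be forced to mix at once. This number, the mixing degree, is computable by bipartite matching. We give an exact formula for the cost of verifying an MSNE on any graph, a two-round algorithm for finding one, and a dichotomy for hereditary classes. We then determine the exact worst-case exponent for a fixed number of hubs and for a fixed mixing degree. In particular, finding an MSNE can take $\Omega(n^k)$ queries on graphs where $O(n)$ entries verify one.

Few queries need not mean little time, since games of degree three are already PPAD-hard [Daskalakis et al., 2009]. For caterpillars, a case left open by Elkind et al. [2006], we obtain both. Lucca et al. [2026] state running times for generic caterpillars that are polynomial in the input size. We give a counterexample to their bounds on message size and use a different algorithm, which is polynomial in the number of players and the bit length of a payoff.

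## 2 PRELIMINARIES

Let $G=(V,E)$ have $n$ nodes and maximum degree $d$, and let $N(v)$ be the set of neighbors of $v$. We ignore isolated nodes, each of which costs two queries.

**Definition 1** (Graphical Game). *Each node $v$ has actions $\{0,1\}$ and a table of payoffs $M_v(a_v,a)\in[0,1]$, where $a_v\in\{0,1\}$ and $a\in\{0,1\}^{N(v)}$.*

A profile $x\in[0,1]^V$ lists the probabilities of playing 1. Node $v$ *mixes* if $0<x_v<1$. Its *advantage* $\Delta_v(x)$ is its expected payoff from action 1 minus that from action 0. This is a multi-affine function of its neighbors' probabilities, meaning that it is affine in each variable separately. Conversely, every such function is an advantage up to a positive factor: put $M_v(0,\cdot)=1/2$ and scale. We often specify games in this way.

**Definition 2** (MSNE). *A profile $x$ is an MSNE if, for every $v$,*
$$\Delta_v(x)>0\Rightarrow x_v=1,\qquad \Delta_v(x)<0\Rightarrow x_v=0. \tag{1}$$
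*It is an $\varepsilon$-MSNE if (1) holds whenever $|\Delta_v(x)|>\varepsilon$.*

An MSNE exists by Nash's theorem, and a limit of $\varepsilon$-MSNE as $\varepsilon\to0$ is an MSNE. We write $\operatorname{clip}(t)=\min(1,\max(0,t))$ and $t^+=\max(0,t)$.

### THE QUERY MODEL

An algorithm knows $G$, and a query returns one table entry. Computation between queries is unrestricted unless we state a running time.

**Definition 3** (Query Complexity). *$Q(G)$ is the least worst-case number of queries with which a deterministic algorithm finds an MSNE of every game on $G$. $R(G)$ is the analogue for randomized algorithms with success probability at least $2/3$. $C(G)$ is the least $c$ such that every game on $G$ has a profile $x$ and at most $c$ entries whose values alone guarantee that $x$ is an MSNE.*

Clearly $C(G),R(G)\le Q(G)$. A profile $x$ *uses* the entry $M_v(a_v,a)$ if $a$ has positive probability under $x$. The used entries determine whether $x$ is an MSNE. If $S$ is the set of mixing nodes, their number is
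$$\operatorname{use}(S)=\sum_{v\in V}2^{1+|N(v)\cap S|}.$$

## 3 REVISITING STARS THROUGH PAYOFF QUERIES

Consider a star with hub $v$, and read the spokes' tables. If a spoke has an action that is optimal for all $x_v$, fix that action. Every other spoke switches from one action to the other at a threshold in $(0,1)$. Order these spokes by their thresholds $\theta_1\le\dots\le\theta_s$, breaking ties arbitrarily.

Let $a^i$ be the action profile in which exactly the first $i$ spokes have switched, and let $\delta_i=\Delta_v(a^i)$. If $\delta_0\le0$, then $x_v=0$ and $a^0$ form an MSNE. If $\delta_s\ge0$, then $x_v=1$ and $a^s$ do.

Otherwise, binary search finds $i$ with $\delta_{i-1}>0\ge\delta_i$. Put $x_v=\theta_i$ and let spoke $i$ mix between $a^{i-1}$ and $a^i$ so that $\Delta_v=0$. Spokes tied with spoke $i$ are indifferent, so their pure actions are best responses.

Sorting is unnecessary. Each step selects the median of the undecided spokes in linear time and changes only their actions, so the costs form a geometric series. This gives the following result.

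**Theorem 1.** *An MSNE of any 2-action game on a star, with or without shared indifference points, can be found with $O(n)$ arithmetic operations and look-ups, only $O(\log n)$ of which read the hub's table.*

## 4 GAMES ON GENERAL GRAPHS: THE MIXING DEGREE

On a star, only one spoke needs to mix. Indifference is an equation, and all the spokes' equations share a single variable. We now count equations and variables on an arbitrary graph.

**Definition 4** (Mixing Degree). *A set $I\subseteq V$ is* matchable *if there is an injection $\pi:I\to V$ with $\pi(u)\in N(u)$ for all $u\in I$. It is* permutable *if $\pi$ can be chosen with $\pi(I)=I$. The* mixing degree *$k(G)$ is the largest size of a matchable subset of a single neighborhood $N(v)$.*

Stars have mixing degree 1, and caterpillars have mixing degree at most 3.

### 4.1 VERIFYING AN EQUILIBRIUM

**Lemma 1.** *Every matchable set $I$ lies in a permutable set.*

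*Proof.* The arcs $u\to\pi(u)$ form disjoint cycles and paths, and only the last node of each path lies outside $I$. Keep the cycles. Cut each path into consecutive pairs from its start, and swap the nodes of each pair. At most the last node is left over. □

The next lemma uses perturbation in the manner of Harsanyi [1973]. The link between cycle covers and mixed equilibria also appears in the permanent formulas of Datta [2010].

**Lemma 2.** *Every game has an MSNE whose mixing nodes lie in a permutable set.*

*Proof.* Fix a non-permutable set $S$ and pure actions outside it. Every term in the Jacobian determinant of $x_S\mapsto(\Delta_u)_{u\in S}$ contains a factor $\partial\Delta_u/\partial x_w$ with $w\notin N(u)$. The determinant therefore vanishes, and the image has measure zero by Sard's theorem.

Hence, for almost every $\eta\in\mathbb R^V$, every MSNE of the game with advantages $\Delta_v+\eta_v$ has a permutable set of mixing nodes. Let $\eta\to0$ through such values, and pass to a convergent subsequence of equilibria with the same mixing set. □

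The matching lower bound perturbs cyclic matching pennies [Jordan, 1993], much as Fearnley et al. [2015] perturb matching pennies for two players.

**Theorem 2.** *For every graph, $C(G)$ is the maximum of $\operatorname{use}(S)$ over permutable sets $S$, and $R(G)\ge C(G)/3$. In particular, $2^{k+1}\le C(G)\le n2^{k+1}$, where $k=k(G)$.*

*Proof.* Lemma 2 gives the upper bound on $C(G)$. For the lower bound, fix $S$ and its permutation $\pi$, and put $M_v(0,\cdot)=1/2$ for all $v$. For $u\in S$, let $\Delta_u=\pm(2x_{\pi(u)}-1)/4$, with exactly one minus sign on each cycle. For $v\notin S$, let $\Delta_v=-2^{-n-2}$.

If $x_{\pi(u)}\ne1/2$, then $x_u$ lies strictly on the same side of $1/2$, or strictly on the opposite side if the sign is minus. Following the cycle gives a contradiction. So the unique MSNE $x^*$ equals $1/2$ on $S$ and 0 elsewhere.

Change any one entry used by $x^*$ by $1/4$ in favor of action 1. Its owner's advantage rises by at least $2^{-n-1}$ and becomes positive, so $x^*$ is no longer an MSNE. Thus every certificate contains all $\operatorname{use}(S)$ entries.

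A randomized algorithm outputs $x^*$ with probability at least $2/3$ before the change and at most $1/3$ after it. On the original game, it therefore reads each used entry with probability at least $1/3$. The last assertion follows from Lemma 1. □

### 4.2 FINDING AN EQUILIBRIUM

We read the small tables first and use them to discard most entries of the large ones. Split each $N(v)$ into sets $X_v$ and $Y_v$, and let $Z_v=\bigcup_{u\in Y_v}N(u)$. Let $p_v$ be the largest number of *strict sign vectors*, that is, vectors in $\{-,+\}^{Y_v}$, that $|Y_v|$ multi-affine functions on $\mathbb R^{Z_v}$ can realize. If $Y_v$ is empty, $p_v=1$.

**Lemma 3.** *After reading the tables of $Y=\bigcup_vY_v$, one further batch of at most $\sum_v2^{|X_v|+1}p_v$ queries suffices to find an MSNE.*

*Proof.* By Sard's theorem, almost every $\eta\in\mathbb R^Y$ has the following property. For every $v$ and every point of $\mathbb R^{Z_v}$, those functions $\Delta_u+\eta_u$, $u\in Y_v$, that vanish there have independent gradients. Every way of replacing their zero signs by strict signs is then realized nearby.

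Let $P_v(\eta)\subseteq\{0,1\}^{Y_v}$ be the set of strict sign vectors of these functions, reading $+$ as action 1. In any MSNE of the perturbed game, every action profile of $Y_v$ with positive probability belongs to $P_v(\eta)$.

Choose a sequence of such $\eta$ tending to 0 along which every $P_v(\eta)$ is a constant set $P_v$. This choice depends only on the tables already read. Query all entries $M_v(a_v,a)$ for which $a$ restricts to a member of $P_v$.

An accumulation point of MSNE of the perturbed games is an MSNE that uses only queried entries. We may therefore output any profile that uses only queried entries and satisfies (1). □

Let $d^*$ be the largest number of non-leaf neighbors of a node. Taking $Y_v$ to be the leaves adjacent to $v$ gives $p_v\le|Y_v|+1$, and hence
$$Q(G)\le4n+2^{d^*+1}\cdot2n\le n2^{d^*+3}. \tag{2}$$
If $G$ contains no 4-cycle, the non-leaf neighbors of $v$ are matchable: send each to any neighbor other than $v$. Hence $d^*\le k$, and we obtain the following.

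**Corollary 1.** *On trees, and on all graphs without a 4-cycle as a subgraph, $2^{k+1}\le Q(G)\le n2^{k+3}$.*

In general, we use the theorem of Warren [1968]: $s\ge z$ polynomials of degree at most $D$ in $z$ variables realize at most $(4eDs/z)^z$ strict sign vectors.

**Theorem 3.** *Every graph of mixing degree $k\ge1$ satisfies $2^{k+1}\le Q(G)\le4n(11d)^k$. For fixed $k$, also $Q(G)=O(n^k)$.*

*Proof.* The lower bound follows from Theorem 2. By the deficiency form of Hall's theorem, a largest matchable subset of $N(v)$ has size $\min(|X_v|+|Z_v|)$ over all splits. Choose splits with $|X_v|+|Z_v|\le k$. Nodes in $Y$ then have degree at most $k$, so the first batch costs at most $n2^{k+1}$.

Warren's theorem with $D=z=|Z_v|$ gives $p_v\le(11\deg v)^{|Z_v|}$. If $|Y_v|<|Z_v|$, this follows instead from $p_v\le2^{|Y_v|}$. The second batch thus costs at most $2\sum_v(11\deg v)^k$, proving the first upper bound.

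For each ordered adjacent pair $(v,u)$, either $u\in X_v$ or $\deg u\le k$. Therefore $\sum_v\deg v\le2kn$, and $\sum_v(\deg v)^k\le2kn^k$. □

### 4.3 A DICHOTOMY

A graph class is *hereditary* if it is closed under induced subgraphs. Take $t$ disjoint edges and one extra node. Joining that node to one end of each edge gives the *spider* $S_t$. Joining it to both ends gives the *friendship graph* $F_t$.

**Lemma 4.** *For every $t$, a graph of sufficiently large mixing degree contains an induced $K_t$, $K_{t,t}$, $S_t$, or $F_t$.*

*Proof.* Take a matchable $I\subseteq N(v)$ of size $k$. Each edge $u\pi(u)$, $u\in I$, meets at most two others in this list. We can therefore select at least $k/3-1$ disjoint edges $a_ib_i$ avoiding $v$, with $a_i\in N(v)$.

By Ramsey's theorem, we may keep $2t$ of them so that each of the adjacencies $a_ia_j$, $b_ib_j$, $a_ib_j$, and $b_ia_j$ is the same for all $i<j$, and $vb_i$ is the same for all $i$. Either of the first two adjacencies gives $K_t$. Failing that, either of the next two gives an induced $K_{t,t}$. Otherwise we obtain $S_t$ or $F_t$. □

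**Theorem 4.** *Let $\mathcal C$ be a hereditary class. If $\mathcal C$ excludes some clique, some biclique, some spider, and some friendship graph, then $Q(G)\le n^{O(1)}$ on $\mathcal C$. Otherwise, infinitely many $G\in\mathcal C$ have $R(G)\ge2^{n/2}/3$.*

*Proof.* In the first case, apply Lemma 4 and Theorem 3. In the second, $\mathcal C$ contains one of the four families entirely. Their members satisfy $k=d\ge(n-1)/2$, so Theorem 2 applies. □

## 5 MULTI-HUB GAMES

Suppose a set $H$ of $h\ge2$ hubs meets every edge, and call the other nodes spokes. Constants in this section depend on $h$. We first show that, for deterministic queries, exactness costs no more than arbitrary accuracy.

**Lemma 5.** *If, for every $\varepsilon>0$, a deterministic algorithm finds an $\varepsilon$-MSNE on $G$ with at most $q$ queries, then $Q(G)\le q$.*

*Proof.* Simulate the algorithms for $\varepsilon=1,1/2,1/3,\dots$, retaining infinitely many whose runs agree so far. Each next move is one of finitely many queries or a decision to stop, so infinitely many agree on it. Follow those. When they stop, output an accumulation point of their answers. □

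We adapt divide-and-conquer for fixed points [Hirsch et al., 1989, Chen and Deng, 2008], using three known facts.

1. On the zero set of a nonzero polynomial of degree at most $h$ in $\mathbb R^h$, any $s$ polynomials of degree at most $h$ realize $O((s+1)^{h-1})$ vectors in $\{-,0,+\}^s$ [Basu et al., 1996].
2. Given $s$ hyperplanes in fixed dimension, space can be divided into $O(1)$ possibly unbounded simplices whose interiors each meet at most $s/2$ of them [Chazelle and Friedman, 1990].
3. Let $F$ be a continuous self-map of a cube, and let $U$ be relatively open with no fixed point on its relative boundary $\partial U$. The fixed-point index of $U$ is additive, depends only on $F|_{\partial U}$, equals 1 for the whole cube, and is nonzero only if $U$ contains a fixed point [Granas and Dugundji, 2003].

**Lemma 6.** *If $h\ge2$ hubs meet every edge, then $Q(G)=O(n^{h-1})$.*

*Proof.* Fix $\varepsilon>0$ and read the $O(n)$ spoke entries. Choose $|\eta_u|\le\varepsilon/2$ so that no $h+1$ of the spoke functions $f_u=\Delta_u+\eta_u$ have a common zero in $\mathbb R^H$. Almost every choice works. By compactness, there is $0<\delta\le\varepsilon/2$ such that at most $h$ of them lie in $[0,\delta]$ at any $x\in[0,1]^H$. Define
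$$y_u(x)=\operatorname{clip}(f_u(x)/\delta),\qquad F_v(x)=\operatorname{clip}\bigl(x_v+\Delta_v(x,y(x))\bigr)\quad(v\in H).$$
A fixed point of $F$ gives an $\varepsilon$-MSNE. Where the signs of all $f_u$ and $f_u-\delta$ are fixed, at most $h$ spokes mix and the others have fixed actions. So $O(1)$ queries determine $F$ on that whole set.

Maintain a relatively open set $U$ of nonzero index with $F$ known on $\partial U$, starting from the cube. Among the functions $f_u$ and $f_u-\delta$, call one *active* if its sign is not constant on $U$. Let $s$ be the number of active functions, counting proportional functions once.

Treating monomials as coordinates turns multi-affine functions into affine ones. Fact 2 then gives $O(1)$ nonzero multi-affine polynomials $g_i$, one per simplex facet. Wherever the $g_i$ have fixed nonzero signs, all but $s/2$ of the active functions have constant sign.

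By Fact 1, we can learn $F$ on $U\cap\bigcup_i\{g_i=0\}$ with $O((s+1)^{h-1})$ queries. Stop if a fixed point lies there. Otherwise, the strict signs of the $g_i$ divide the rest of $U$ into open pieces, on whose boundaries $F$ is known. Replace $U$ by a piece of nonzero index.

The number $s\le2n$ at least halves in each round. When it reaches zero, $O(1)$ queries determine $F$ on $U$. The total is $O(n^{h-1})$, independently of $\varepsilon$, and Lemma 5 applies. □

Our remaining lower bounds use the following device.

**Definition 5** (Counter). *An $m$-counter for $w$ consists of neighbors $u_1,\dots,u_m$ of $w$ with $\Delta_{u_j}=x_w-j/(m+1)$. Its* reading *is the random number of them that play 1.*

In an MSNE, at most one member of a counter mixes, so the reading takes one value or two consecutive values. It is surely 0 if $x_w=0$, surely $m$ if $x_w=1$, and surely $l$ if $x_w=(l+\frac12)/(m+1)$.

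**Theorem 5.** *Fix $h\ge2$. Over $n$-node graphs in which $h$ nodes meet every edge, the maxima of $Q$ and $R$ are both $\Theta(n^{h-1})$.*

*Proof.* Lemma 6 gives the upper bound. Consider $f:\{0,\dots,m\}^h\to\{0,\pm e_1,\dots,\pm e_h\}$ such that $z+f(z)$ always lies in the grid and points at $\ell_\infty$-distance 1 never have opposite nonzero values. Chen and Teng [2007] show that finding a zero of such an $f$ takes $\Omega(m^{h-1})$ expected queries.

On $K_{h,n-h}$, give each hub an $m$-counter with $m=\lfloor n/h\rfloor-1$. Let hub $i$ have advantage $f_i(z)$ when the readings are $z$. In an MSNE, the possible readings lie in one unit cube.

Suppose none is a zero of $f$, and say one has value $e_i$; the case $-e_i$ is symmetric. Then none has value $-e_i$, so hub $i$ plays 1 and $z_i=m$ surely. This contradicts the boundary condition. Thus $2^h$ more queries find a zero. Zeros can be checked, so a bounded-error algorithm can be repeated until it succeeds. □

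## 6 BOUNDED MIXING DEGREE: A TIGHT BOUND

Bicliques give exponent $k-1$ at mixing degree $k$, while Theorem 3 allows exponent $k$. We now show that the larger value is attained. Fix $k\ge3$.

### 6.1 GATES AND TABLES

Here we identify a node with its probability, and use gates in the style of Daskalakis et al. [2009]. A gate has up to two inputs $y,y'$, an output $w$, and an auxiliary node $c$ adjacent to all of them, with
$$\Delta_c=g(y,y')-w,\qquad\Delta_w=c-\beta.$$
The function $g$ is multi-affine, and $0<\beta<1$; by default $\beta=1/2$. If $g>w$, then $c=1$ and so $w=1$. If $g<w$, then $w=0$. Hence $w=\operatorname{clip}(g)$ in every MSNE, and $c=\beta$ whenever $w$ mixes.

With copy gates for fan-out, any circuit of such gates, including one with feedback, becomes a game of maximum degree 3. After rescaling, sums, products, minima, and maxima of bounded quantities cost $O(1)$ gates each.

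We next store a table $T$ with $m^k$ values in $[\frac13,\frac23]$. An *address* is a tuple
$$(i,l_1,\dots,l_{k-1})\in\{0,\dots,m-1\}\times\{1,\dots,m\}^{k-1}.$$
The construction has a hub $v$ and *ports* $w_1,\dots,w_{k-1}$. Each port is the output of a one-input gate and feeds no other gate. To gain the extra exponent, we make the hub's own counter carry both the digit $i$ and the answer.

Give each port $w_j$ an $(m+1)$-counter, also adjacent to $v$, with reading $z_j$. Give $v$ a $(2m-1)$-counter, also adjacent to $w_2$, with reading $z_0$ and expected reading $J$. On pure profiles, the hub's advantage is $-1$ if $z_1=0$, is $+1$ if $z_1=m+1$, and otherwise is
$$T(\lfloor z_0/2\rfloor,z_1,\dots,z_{k-1})-(z_0\bmod2).$$
Outside its domain, let $T=1/2$.

In the gate of $w_2$, use $\beta=(J+1)/(2m+1)$, which is affine in the neighbors of $w_2$. Whenever $w_2$ mixes, the circuit can read $J$ from that gate's auxiliary node. With $\mu(l)=(l+\frac12)/(m+2)$, the circuit sets $w_j=\mu(l_j)$ for $j\ge2$ and
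$$w_1=\operatorname{clip}\Bigl(\mu(l_1)+3\bigl(2i+\tfrac13-J\bigr)^+-3\bigl(J-2i-\tfrac23\bigr)^+\Bigr).$$

**Lemma 7.** *In every MSNE in which the inputs form an address, $J-2i=T(i,l_1,\dots,l_{k-1})$. A circuit containing such tables has mixing degree at most $k$.*

*Proof.* We have $z_j=l_j$ surely for $j\ge2$. Also $w_2$ mixes, so $J$ is read correctly.

Suppose $J<2i+\frac13$. If $J\le2i$, then $w_1=1$, so $\Delta_v>0$. Otherwise $z_0\in\{2i,2i+1\}$, and $z_0$ is odd with probability $J-2i<\frac13$. Moreover, $w_1\ge\mu(l_1)$ gives $z_1\ne0$. Conditional on any possible $z_1$, the advantage is either 1 or a table value minus $J-2i$. So again $\Delta_v>0$. Thus $v=1$ and $J=2m-1$, a contradiction. Symmetrically, $J>2i+\frac23$ would force $J=0$.

It follows that $w_1=\mu(l_1)$ and $\Delta_v=T(i,l_1,\dots,l_{k-1})-(J-2i)$. Since $J$ is not an integer, the hub mixes and $\Delta_v=0$.

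All neighbors of the hub have their own neighbors among the $k$ nodes $v,w_1,\dots,w_{k-1}$. A port $w_j$ has one auxiliary neighbor, and its other neighbors are adjacent only to $v$ and $w_j$. Its matchable sets of neighbors therefore have size at most 3. Every remaining node has degree at most 3. □

### 6.2 TIGHT EXAMPLES

Let $W=m^k$. Consider pigeons $0,\dots,W-1$ and holes $0,\dots,W-2$. An unknown injection $\rho$ from holes to pigeons misses one pigeon $a^*$. Put $\sigma(\rho(b))=b$ and $\sigma(a^*)=0$. In the spirit of Chen and Deng [2009], we encode the search for $a^*$ as a planar fixed-point problem.

For a point $(s,t)=(a+\xi,b+\zeta)$ in the unit square $(a,b)$ of $[0,W]\times[0,W-1]$, define
$$\Phi=\xi\,[\sigma(a)<b]+\zeta\,[\rho(b)<a]+\xi\zeta\,[\sigma(a)=b]\pmod1,$$
where brackets denote indicators. Call $(a^*,0)$ the *bad square*. On every other square, $[\sigma(a)=b]=[\rho(b)=a]$. There $\Phi$ equals $\zeta[\rho(b)\le a]$ on the right edge and $\xi[\sigma(a)\le b]$ on the top edge, matching the adjacent squares.

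Away from the bad square, $\Phi$ is therefore continuous modulo 1. It equals 0 on the left and bottom sides of the rectangle, $s$ on the top side, and $t$ on the right side. With $X=s/W$ and $Y=t/(W-1)$, put
$$\alpha=\tfrac18+(W-\tfrac12)XY-\Phi,$$
$$F=\bigl(1-4\operatorname{dist}(\alpha,\mathbb Z),\ 1-4\operatorname{dist}(\alpha-\tfrac14,\mathbb Z)\bigr).$$
Then $|F_1|+|F_2|=1$. Away from the bad square, $F$ is locally Lipschitz in $(s,t)$ with an absolute constant.

**Lemma 8.** *There is a graph with $O(m)$ nodes and mixing degree at most $k$ that carries, for each $\rho$, a game with the following properties. Each entry is determined by at most one query to $\sigma$ or $\rho$. Every MSNE specifies a point within distance 1 of the bad square.*

*Proof.* Two circuit nodes hold $(s,t)$. To handle rounding, we use a median version of the sampling device of Daskalakis et al. [2009]. For a small absolute constant $\delta<1/10$, form five samples
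$$\bigl(\min(s,W-6\delta)+j\delta,\ \min(t,W-1-6\delta)+j\delta\bigr),\qquad j=1,\dots,5.$$
At least three are *good*, meaning that both coordinates have distance at least $\delta/3$ from the integers.

For a coordinate $s'$ of a good sample, the leading base-$m$ digit of $\lfloor s'\rfloor$ is
$$\sum_{j=1}^{m-1}\operatorname{clip}\bigl(3(s'-jm^{k-1})/\delta\bigr).$$
Subtracting and repeating extracts all digits, as well as $a,b,\xi,\zeta$, with $O(m)$ gates. Two tables per sample store $\frac13+\sigma(a)/(3W)$ and $\frac13+\rho(b)/(3W)$, addressed by these digits. Integer comparisons use $[p<q]=\operatorname{clip}(q-p)$. Distance to $\mathbb Z$ takes $O(\log W)$ gates: shift the argument by an integer into $[0,2^r]$, and apply $y\mapsto\min(y,2^j-y)$ for $j=r,\dots,0$. Thus the circuit evaluates $F$ exactly at every good sample.

Let $\widetilde F$ be the coordinatewise median of the five outputs. Close the circuit by setting $(s,t)$ equal to the projection of $(s,t)+\widetilde F$ onto the rectangle.

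Suppose an MSNE has $(s,t)$ at distance more than 1 from the bad square. For small enough $\delta$, we have $\|\widetilde F-F(s,t)\|_\infty<1/2$. Hence $F_1\ge1/2$ forces $X=1$ and $F_1\le-1/2$ forces $X=0$, and likewise for $F_2$ and $Y$. Since $|F_1|+|F_2|=1$, the point is on the boundary. Each case is impossible.

**Case 1.** *Left or bottom side.* Here $F=(\frac12,\frac12)$, which forces $X=Y=1$.

**Case 2.** *Top side.* Here $\alpha\equiv\frac18-\frac X2$. If $X\le\frac12$, then $F_1\ge\frac12$ forces $X=1$. Otherwise, $F_2\le-\frac12$ forces $Y=0$.

**Case 3.** *Right side.* Here $\alpha\equiv\frac18+\frac Y2$. If $Y\le\frac12$, then $F_2\ge\frac12$ forces $Y=1$. Otherwise, $F_1\le-\frac12$ forces $X=0$. □

The above lemmas lead to our main result.

**Theorem 6.** *Over graphs with at most $n$ nodes and mixing degree at most $k$, the maxima of $Q$ and $R$ are both $\Theta(n)$ for $k\in\{1,2\}$, and both $\Theta(n^k)$ for each fixed $k\ge3$.*

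*Proof.* Let $k\ge3$. Theorem 3 gives the upper bound. For the lower bound, choose $\rho$ uniformly. Until $\sigma(a^*)$ is queried, each query reveals at most one matched pair, and $a^*$ remains uniform among the unrevealed pigeons. So $q\le W/4$ queries hit $a^*$ with probability at most $q/(W-q)\le1/3$. By Lemma 8, an MSNE lets us hit $a^*$ with four more queries. Hence $R(G)>m^k/4-4$ on a graph with $O(m)$ nodes.

Let $k\le2$. Theorem 2 gives $R(G)\ge2n/3$ on $n$ nodes. For the upper bound, assume $G$ is connected. If $d^*\le2$, apply (2). Otherwise, some $v$ has at least three non-leaf neighbors. No two of them can be assigned distinct neighbors other than $v$, since a third could be assigned $v$. They all therefore have the same neighborhood $\{v,w\}$. The same argument applies to $w$, so $\{v,w\}$ meets every edge. Lemma 6 now gives $O(n)$. □

## 7 CATERPILLAR GAMES

A caterpillar consists of a path $V_1,\dots,V_r$, its spine, with leaves called spokes attached. By (2), $O(n)$ queries suffice. We now turn to running time.

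### 7.1 THE SIZE OF TREENASH MESSAGES

The TreeNash message from $V_j$ to $V_{j+1}$ is the set of pairs $(v_{j+1},v_j)$ that extend to a profile in which all nodes on $V_j$'s side of the edge play best responses. For generic games, it is a union of axis-parallel segments.

**Proposition 1.** *For every $p$, there is a generic polymatrix game on a caterpillar with $2p+1$ spine nodes, each with one spoke, in which a message has at least $2^p$ segments.*

*Proof.* Give spoke $U_j$ advantage $v_j-\frac12$, and put $v_0=\frac12$. For $j\le2p$, let
$$\Delta_{V_j}=\begin{cases}5v_{j+1}-v_{j-1}-1-2u_j&j\text{ odd},\\5v_{j-1}-v_{j+1}-1-2u_j&j\text{ even}.\end{cases}$$
These equations implement a baker's map. Given any $v_{2p+1}\in(0,1)$ and bits $b_1,\dots,b_p$, define
$$v_{2i}=\frac{v_{2i-2}+1+2b_i}5,\qquad v_{2i-1}=\frac{v_{2i+1}+1+2b_i}5.$$
Both lie in $(\frac15,\frac25)$ if $b_i=0$, and in $(\frac35,\frac45)$ if $b_i=1$. Thus $u_{2i-1}=u_{2i}=b_i$ are strict best responses, and $V_1,\dots,V_{2p}$ are indifferent.

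The $2^p$ values of $v_{2p}$ are distinct, giving $2^p$ horizontal segments. The linear solutions and strict inequalities persist under small perturbations of the game. □

This contradicts Lemma 11 of Lucca et al. [2026], and the polynomial running times for TreeNash in their Theorems 7 and 8. We therefore avoid constructing messages.

### 7.2 FINDING ONE EQUILIBRIUM

Assume that payoffs are rationals of at most $L$ bits. Order the spokes of $V_j$ as in Section 3, and trace a staircase: $v_j$ rises to the first threshold, the first spoke switches continuously, and so on until $v_j=1$. Add an initial and a final leg on which nothing moves. Parametrize this by $t\in[0,T_j]$, with one unit per leg, and write $v_j(t)$ for the strategy of $V_j$.

Let $D_j(a,t,b)$ be the advantage of $V_j$ when its spine neighbors play $a$ and $b$, plus a slack term. The slack falls linearly from 2 to 0 on the initial leg, falls from 0 to $-2$ on the final leg, and is 0 elsewhere. All these functions are determined by $O(n)$ entries. With $v_0=v_{r+1}=0$, any solution of
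$$D_j\bigl(v_{j-1}(t_{j-1}),t_j,v_{j+1}(t_{j+1})\bigr)=0\qquad(1\le j\le r) \tag{3}$$
gives an MSNE. We use three properties.

- **(P1)** $D_j\ge1$ at $t=0$, and $D_j\le-1$ at $t=T_j$.
- **(P2)** $D_j$ is 2-Lipschitz in each argument, and $v_j$ is nondecreasing and 1-Lipschitz.
- **(P3)** On each leg, $D_j$ is multi-affine, $v_j$ is affine, and at most one of them depends on $t$.

**Lemma 9.** *For rational $0<\varepsilon<1$, system (3) can be satisfied to within $5\varepsilon$ in time polynomial in $n$, $L$, and the bit length of $\varepsilon$.*

*Proof.* We use the shooting method for boundary value problems. Let $\tau_j$ be the inverse of $t\mapsto(1-\varepsilon)v_j(t)+\varepsilon t/T_j$. It is $(T_j/\varepsilon)$-Lipschitz, sends $0,1$ to $0,T_j$, and satisfies $|v_j(\tau_j(b))-b|\le\varepsilon$.

Define labels $\lambda_j(a,t)\in\{-1,1\}$ from the affine function $g(b)=D_j(a,t,b)$. If $g$ is constant, as it is for $j=r$, use its sign, counting zero as positive. Otherwise, let $\beta$ be its root clipped to $[0,1]$, and set
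$$\lambda_j(a,t)=\operatorname{sign}\bigl(g(1)-g(0)\bigr)\cdot\lambda_{j+1}\bigl(v_j(t),\tau_{j+1}(\beta)\bigr).$$

If $g$ has no zero in $[0,1]$, the label equals the sign of $g$. Indeed, by downward induction and (P1), $\lambda_{j+1}$ is $+1$ at $t=0$ and $-1$ at $t=T_{j+1}$. Checking the two signs of $g$ and of its slope proves the claim for $j$.

Labels are computable in polynomial time. By (P3), each of $a,t$ feeds only one of the two new arguments, through a ratio of multi-affine functions. Their total bit length therefore grows additively.

Let $\delta_j=(\varepsilon^3/(cn))^{r+1-j}$ for a large constant $c$. We choose $t_1,t_2,\dots$ with the following invariant: the equations before $j$ hold to within $5\varepsilon$, and some point within $\ell_\infty$-distance $\delta_j$ of $(v_{j-1}(t_{j-1}),t_j)$ has the opposite label. Bisection establishes this for $j=1$.

Let $g,g'$ be the affine functions at these two points. On $[0,1]$ they differ by at most $4\delta_j\le\varepsilon$. Since the labels differ, $\min_{[0,1]}|g|\le\varepsilon$.

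If $|g(1)-g(0)|\le4\varepsilon$, equation $j$ holds to within $5\varepsilon$ for every choice of $t_{j+1}$. Stop if $j=r$. Otherwise, bisect on $\lambda_{j+1}(v_j(t_j),\cdot)$ to restore the invariant.

In the remaining case, both slopes have the same sign and magnitude above $2\varepsilon$. Their clipped roots differ by $O(\delta_j/\varepsilon^2)$. The two recursive arguments thus have opposite labels and distance $O(n\delta_j/\varepsilon^3)\le\delta_{j+1}$. Set $t_{j+1}=\tau_{j+1}(\beta)$. Since $\beta$ minimizes $|g|$ on $[0,1]$, equation $j$ holds to within $3\varepsilon$. □

**Lemma 10.** *There is $\theta_0=2^{-\operatorname{poly}(n,L)}$ such that a solution of (3) to within $\theta_0$ can be converted into an exact rational solution in polynomial time.*

*Proof.* Restrict each $t_j$ to a leg containing its approximate value, and let $I_j$ be the range of $v_j$ there. Put $I_0=I_{r+1}=\{0\}$. By (P3), solving (3) to within $\theta\ge0$ on these legs amounts to choosing $v_j\in I_j$ with
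$$\min_tD_j(v_{j-1},t,v_{j+1})\le\theta,\qquad\max_tD_j(v_{j-1},t,v_{j+1})\ge-\theta,$$
where $t$ ranges over the two ends of the leg. The even and odd variables form separate chains.

Let $E_0=I_0$ and $E_1=I_1$, and let $E_{j+1}$ consist of the values in $I_{j+1}$ compatible with some value in $E_{j-1}$. The system is feasible exactly when $E_r$ and $E_{r+1}$ are nonempty.

A value $b$ is incompatible with a whole component $[p,q]$ of $E_{j-1}$ exactly when the four corner values $D_j(a,t,b)$, $a\in\{p,q\}$, are all above $\theta$ or all below $-\theta$. These conditions define two open intervals, which are opposite half-lines if both are nonempty. The compatible set is therefore an interval or the complement of one. A union of such complements is again the complement of an interval. So $E_{j+1}$ has at most one more component than $E_{j-1}$.

Each endpoint of $E_{j+1}$ is an endpoint of $I_{j+1}$ or the root of $D_j(p,t,b)=\pm\theta$ for an earlier endpoint $p$. Inductively, it is a ratio of integer polynomials in $\theta$, of degree at most $r$ and with coefficients of $\operatorname{poly}(n,L)$ bits. Every comparison in the propagation tests the sign of a polynomial of comparable size.

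By Cauchy's root bound, there is $\theta_0=2^{-\operatorname{poly}(n,L)}$, independent of the legs, such that all these signs are constant on $(0,\theta_0]$. Feasibility at $\theta_0$ thus gives feasibility at all smaller positive $\theta$, and at 0 by compactness.

Propagate at $\theta=0$, then go backward along each chain, always choosing the least compatible value. It is a stored endpoint or a linear-fractional image of the previous choice, so bit lengths stay polynomial. Each $t_j$ is then recovered from a linear equation. □

Taking $\varepsilon=\theta_0/5$ gives the following result.

**Theorem 7.** *Given random access to rational payoffs of at most $L$ bits, an exact MSNE of any 2-action graphical game on an $n$-node caterpillar can be computed with $O(n)$ queries in time polynomial in $n$ and $L$. No degree bound or genericity is required.*

## 8 CONCLUSION

For 2-action games, the mixing degree determines which hereditary graph classes can be solved with polynomially many payoff queries, and we have found the exact worst-case exponent for each of its values. For an individual graph, a gap remains between $2^k$ and $d^k$. Trees lie near the first bound and our tight examples near the second, so closing the gap needs a finer parameter. Our running-time results cover only stars and caterpillars; with twenty actions, caterpillars are already PPAD-hard [Deligkas et al., 2020]. A classification for approximate equilibria, where randomized algorithms can estimate expected payoffs by sampling, would be a natural next step.
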